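# Exact min-max predictive control with bounded effort is polynomial in the horizon for almost every stable plant

Claude

*Autonomous unpublished manuscript*

***Abstract*— This note studies min-max predictive control of a stable, or pre-stabilized, linear time-invariant plant with quadratic cost and box disturbances. The inner maximization is a binary quadratic program whose matrix is in general dense. For Lebesgue almost every plant, a forward elimination algorithm is shown to solve it exactly while keeping only $O(N^{1+\varepsilon})$ candidates, where $N$ is the horizon. The bound is uniform over linear terms of bounded Euclidean norm. Regulation requires no other linear terms, provided that the state and the total magnitude of some feasible correction sequence are bounded independently of $N$. The unmodified constrained min-max problem is then solved exactly in polynomial time for all rational data within an inverse polynomial distance of the plant. Among plants with a dominant real pole, $O(N)$ candidates suffice and the results hold on an open set of full measure. The constants depend on the plant and on the bounds, but the exponents do not.**

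***Index Terms*— Model predictive control; Min-max techniques; Binary quadratic programming; Dynamic programming; Computational complexity.**

## I. INTRODUCTION

Min-max model predictive control (MPC) selects the input that minimizes the largest cost over all admissible disturbances [23], [9]. For a linear plant with quadratic cost and disturbances in a box, that largest cost is the value of a binary quadratic program (BQP) whose dimension is proportional to the horizon $N$. General BQP is NP-hard, and direct evaluation inspects exponentially many vertices.

Exact polynomial algorithms are known when the matrix has fixed rank [5], [15], bounded treewidth [11] (see [12] for recent work), or nonnegative off-diagonal entries [21]. The matrix of a typical plant is dense, need not have low rank, and can have mixed signs. Work on min-max MPC has therefore relied on discarding vertices online [3] or on replacing the worst-case cost by a simpler function [2], [4]. In [2] the matrix is approximated by one with band size $L$. Alamo, Muñoz de la Peña and Camacho [1] solve the resulting BQP in $O(N^22^L)$ operations. This is exact under dead-beat feedback. For other designs, accuracy has to be traded against the band size.

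The present note shows that, for regulation with bounded effort, almost no plant needs a modified cost to reach polynomial complexity. Theorem 1 bounds the number of candidates of an exact algorithm by $O(N^{1+\varepsilon})$, uniformly over linear terms of bounded Euclidean norm. Theorem 2 solves the complete constrained problem exactly in polynomial time, for rational data close enough to the plant. The poles may lie anywhere in the open unit disk, and the plant may have any order and any number of disturbance inputs. To the best of our knowledge, no polynomial bound was known for a set of plants of full measure.

The proof has three steps.

1. Apart from a bounded number of defects, worst-case disturbances are assembled from a dictionary of arbitrarily small exponential growth rate.
2. For almost every plant, differences between such sequences are too few to cause severe cancellation in the interaction between past and future.
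3. In the absence of cancellation, the candidates can branch in very few ways at each time.

Several ingredients have precedents. The hypothesis and candidate sets follow [1]. Pruning by linear programming goes back at least to [22]. Wu and He [24] bound its growth for certain switched systems, and Bhathena et al. [8] analyze a related pruning for sparse quadratic programs in terms of a margin parameter. Zero entropy of maximizing measures was proved for generic Hölder potentials by Morris [18], and for analytic potentials over analytic expanding circle maps, unless cohomologous to a constant, by Gao and Shen [13]. Those results concern infinite-time averages in other settings. The exchange argument used below is of the kind found in [6], and parameter exclusion for power series with bounded coefficients is familiar from Bernoulli convolutions [20].

The result also differs from smoothed analysis [7], where the objective coefficients are perturbed independently. Here only the finitely many plant parameters are generic, and the linear term may depend on them. This matters because the outer minimization can drive the inner problem to exact ties.

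Section II fixes the notation and Section III states the control problem. Section IV gives the algorithm and bounds its number of candidates. Section V treats an explicit class of plants. Section VI deals with the min-max problem, and Section VII concludes. One measure estimate is proved in the Appendix.

## II. PRELIMINARY NOTATION

A *letter* is a vector in $\{-1,1\}^m$. The set of *words* of $k$ letters is $\mathcal B_k$, and its convex hull is $\mathcal U_k=[-1,1]^{mk}$. Concatenation is written by juxtaposition. A *segment* of a word is its restriction to an interval of positions.

The Euclidean norm and its induced matrix norm are denoted $\|\cdot\|$. The spectral radius of $A$ is $\rho$, and $A$ is *stable* if $\rho<1$. A simple eigenvalue is *dominant* if all the others have smaller modulus. "Almost every" refers to Lebesgue measure, denoted $\operatorname{meas}$. The letter $c$ stands for positive constants that may change from line to line and never depend on the horizon.

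## III. PROBLEM FORMULATION

Consider the system
$$x_{t+1}=A_0x_t+Bu_t+Dw_{t+1},\qquad u_t=Kx_t+v_t,\qquad x_0=x,$$
with $x_t\in\mathbb R^n$ and $w_t\in[-1,1]^m$. The matrix $A=A_0+BK$ is stable, and $K=0$ is allowed. Given $R\succ0$ and $P\succeq0$, the cost is
$$J(x,v,w)=\sum_{t=0}^{N-1}\big(\|Cx_t\|^2+u_t^TRu_t\big)+x_N^TPx_N .$$
The matrix $C$ may have any positive number of rows. The min-max problem is
$$\min_{v\in\mathcal V}V(v),\qquad V(v)=\max_{w\in\mathcal U_N}J(x,v,w), \tag{1}$$
where the polyhedron $\mathcal V$ of admissible correction sequences is given by linear inequalities and may depend on $x$.

The dimensions and the matrices $B,K,R$ are fixed throughout. The triple $\theta=(A,C,D)$, with $A$ stable, is called the *plant*.

The cost can be written as
$$J(x,v,w)=w^TMw+q(x,v)^Tw+J(x,v,0).$$
It is convex in $w$, so the inner problem is
$$\max_{w\in\mathcal B_N}F(w),\qquad F(w)=w^TMw+q^Tw. \tag{2}$$

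Let $Q=C^TC+K^TRK$ and $S=\sum_{j\ge0}(A^j)^TQA^j$. Put $T_j=D^TSA^jD$ and $T_{-j}=T_j^T$ for $j\ge0$. Summing the stage costs gives the $m\times m$ blocks of $M$:
$$M_{ti}=T_{t-i}+(A^{N-t}D)^T(P-S)A^{N-i}D. \tag{3}$$
The second summand is called the *terminal part*.

## IV. EXACT MAXIMIZATION ALGORITHM

The algorithm extends words one letter at a time. A word is retained if it is the best beginning for some continuation in the unit box.

*Algorithm 1:*

1) Let $\mathcal C_0$ contain only the empty word.
2) For $k=1$ to $N$:

   a) Form the hypothesis set $\mathcal H_k=\{h\beta: h\in\mathcal C_{k-1},\ \beta\in\mathcal B_1\}$.

   b) Let the candidate set $\mathcal C_k$ consist of those $h\in\mathcal H_k$ for which there is $y\in\mathcal U_{N-k}$ with
   $$F(hy)\ge F(h'y)\quad\text{for all }h'\in\mathcal H_k .$$

The terms quadratic in $y$ cancel, so each test in step 2(b) is a linear feasibility problem. A feasible $y$ is called a *witness* of $h$.

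*Property 1:* A word belongs to $\mathcal C_k$, with witness $y$, if and only if it maximizes $F(hy)$ over all $h\in\mathcal B_k$. In particular, $\mathcal C_N$ is the solution set of (2).

*Proof:* Suppose that $h$ is a maximizer over $\mathcal B_k$ for the continuation $y$. Its first $k-1$ letters form a maximizer for the continuation $h_ky$, so $h\in\mathcal H_k$ by induction. Hence, for every $y$, the maximizers over $\mathcal H_k$ and over $\mathcal B_k$ coincide. ■

The main result follows. Write
$$\kappa=1+\|P\|+\|q\|^2 .$$

*Theorem 1:* Almost every plant $\theta$ has the following properties.

(a) For every $\varepsilon>0$ there is $c$ such that
$$|\mathcal C_k|\le c^{\kappa}N^{1+\varepsilon}$$
for all $k\le N$, all $P$ and all $q$. This holds for $\theta$ and for every plant $\theta'$ with $\|\theta'-\theta\|\le c^{-\kappa}N^{-c}$.

(b) If $A$ has a dominant real eigenvalue, there is $c$ such that
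$$|\mathcal C_k|\le c^{\kappa}N$$
for all $k\le N$, all $P$, all $q$ and every plant $\theta'$ with $\|\theta'-\theta\|\le1/c$.

The rest of this section proves the theorem. No constant in it depends on $P$ or $q$.

### A. Interaction between past and future

For an integer $\nu\ge2$, set $r=1-1/\nu$. Let $\Theta_\nu$ be the bounded set of plants satisfying
$$\|C\|,\|D\|\le\nu,\qquad 0<\rho\le r,\qquad \|A^j\|\le\nu\rho^j\quad(j\ge0).$$
Almost every stable $A$ has distinct nonzero eigenvalues. A plant with such an $A$ is interior to some $\Theta_\nu$, so it suffices to work with one $\nu$ at a time. On $\Theta_\nu$ the matrix $S$ is bounded and $\|T_j\|\le c\rho^{|j|}$.

*Definition 1:* A *pattern* is a sequence $f=(f_0,f_1,\dots)$ in $\{-1,0,1\}^m$ with $f_0\ne0$. The *interaction* of two patterns at distance $j\ge1$ is
$$I_j(f,g)=\sum_{i,t\ge0}g_t^T\,T_{i+j+t}\,f_i .$$

If $f,f'$ have the same first $L$ terms, and so do $g,g'$, then summing a geometric series gives
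$$|I_j(f,g)-I_j(f',g')|\le c\,r^L\rho^j. \tag{4}$$

*Definition 2:* Let $\mathcal A$ be a set of words. Suppose that $h,h'\in\mathcal A$ have equal length and differ at position $t$. They define a *backward pattern* and a *forward pattern* of $\mathcal A$ by
$$f_i=\tfrac12(h_{t-i}-h'_{t-i}),\qquad g_i=\tfrac12(h_{t+i}-h'_{t+i}),$$
with zeros beyond the ends of the words. The *separation* of $\mathcal A$ at distance $j$ is
$$\sigma_j(\mathcal A)=\inf_{f,g}\ \rho^{-j}|I_j(f,g)|.$$
Here $f$ and $g$ range independently over all backward and all forward patterns of $\mathcal A$, and $\inf\emptyset=\infty$.

The following estimate is proved in the Appendix.

*Property 2:* For each $\nu$ there are $\alpha,c>0$ such that, for all patterns $f,g$, all $j\ge1$ and all $\epsilon>0$,
$$\operatorname{meas}\{\theta\in\Theta_\nu:|I_j(f,g)|\le\epsilon\rho^j\}\le c\,\epsilon^\alpha .$$

### B. Counting separated candidates

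The elimination rule of [1] rests on the vanishing of distant interactions. The next property shows that it is also enough for them to stay away from zero, relative to their natural size $\rho^j$.

*Property 3:* For each $\nu$ there is $c_1$ with the following property. Let the plant belong to $\Theta_\nu$, let $\mathcal A\subseteq\mathcal C_k$ and let $L\ge1$. Suppose that
$$\sigma_j(\mathcal A)>c_1(1+\|P\|)\,r^L\qquad\text{for }L<j\le N .$$
Suppose also that, on each interval of length at most $L$, the words of $\mathcal A$ have at most $W$ different segments. Then
$$|\mathcal A|\le1+2^mkW^4 .$$

*Proof:* Fix $1\le s\le k$. Call $z\in\mathcal B_{k-s}$ *branching* if $\mathcal A$ contains words $az$ and $a'z$ with $a_s\ne a'_s$. Choose one such ordered pair for each branching $z$. Give $z$ a label with four entries:

- the last $L$ letters of $a$;
- the last $L$ letters of $a'$;
- the first $L$ letters of $z$;
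- the last $L$ letters of $z$.

A word shorter than $L$ is recorded in full. There are at most $W^4$ labels. We claim that the label determines $z$.

Suppose that $z\ne\tilde z$ have the same label, with chosen pairs $(a,a')$ and $(\tilde a,\tilde a')$. Index their letters by $s+1,\dots,k$, and let $s+j$ be the first position where they differ. Equality of the labels gives
$$j>L,\qquad s+j+L\le k .$$
Let $f$ be the backward pattern of $az,a'z$ at $s$. Let $g$ be the forward pattern of $az,\tilde a\tilde z$ at $s+j$.

Take witnesses $y$ of $az$ and $\tilde y$ of $\tilde a'\tilde z$. By Property 1,
$$F(azy)\ge F(\tilde a'zy),\qquad F(\tilde a'\tilde z\tilde y)\ge F(a\tilde z\tilde y).$$
When these inequalities are added, only the terms crossing position $s$ remain:
$$\sum_{i\le s<t}(zy-\tilde z\tilde y)_t^T\,M_{ti}\,(a-\tilde a')_i\ge0. \tag{5}$$

Read backward from $s$, the difference $a-\tilde a'$ agrees with $2f$ for $L$ terms. The difference $zy-\tilde z\tilde y$ vanishes before $s+j$ and then agrees with $2g$ for $L$ terms. All entries are bounded by 2. The blocks $T_{t-i}$ therefore contribute $4I_j(f,g)$ to (5), with error at most $c\,r^L\rho^j$. The contribution of the terminal part is bounded by
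$$c(1+\|P\|)\rho^{N-s}\le c(1+\|P\|)r^L\rho^j .$$
Thus, for a suitable $c_1$,
$$I_j(f,g)\ge-c_1(1+\|P\|)r^L\rho^j .$$

Repeat the argument with the candidates $a'z$ and $\tilde a\tilde z$. This replaces $f$ by $-f$ and leaves $g$ unchanged. Hence $|I_j(f,g)|\le c_1(1+\|P\|)r^L\rho^j$, contrary to the hypothesis. The claim follows.

Let $n_s$ be the number of different suffixes of length $k-s$ in $\mathcal A$. Then $n_k\le1$ and $n_0=|\mathcal A|$. Only branching suffixes have more than one extension to the left, so $n_{s-1}-n_s\le2^mW^4$. Summing over $s$ completes the proof. ■

### C. Locally optimal words

With slow poles, the set of all words need not be separated, because the tail of a pattern can cancel its first term. This subsection shows that the candidates belong to a much smaller set.

*Definition 3:* Place $h\in\mathcal B_\ell$ on the positions $1,\dots,\ell$. An *exterior* $y$ assigns a vector $y_t\in[-1,1]^m$ to every other integer $t$. Put
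$$E(h\mid y)=\sum_{i,t=1}^{\ell}h_t^TT_{t-i}h_i+2\sum_{i=1}^{\ell}\ \sum_{t\notin[1,\ell]}y_t^TT_{t-i}h_i .$$
The *dictionary* $\mathcal G_\ell(\theta)$ is the set of words that maximize $E(\cdot\mid y)$ for some exterior $y$.

Every segment of a dictionary word is a dictionary word, since the remaining letters can be added to the exterior. Thus $|\mathcal G_{\ell+\ell'}|\le|\mathcal G_\ell||\mathcal G_{\ell'}|$, and the limit
$$\chi(\theta)=\lim_{\ell\to\infty}\ell^{-1}\log|\mathcal G_\ell(\theta)|$$
exists.

*Property 4:* For almost every plant, $\chi(\theta)=0$.

*Proof:* Work in $\Theta_\nu$ and choose $\mu_0>0$ with $9^m\mu_0^\alpha<1$. At most $9^{m\ell}$ pairs of patterns vanish after their first $\ell$ terms. By Property 2, the plants for which $|I_j(f,g)|\le\mu_0^\ell\rho^j$ for some such pair and some $j\le2\ell$ have measure at most $c\ell(9^m\mu_0^\alpha)^\ell$. This is summable in $\ell$. By the Borel–Cantelli lemma, almost every plant satisfies
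$$|I_j(f,g)|>\mu^\ell,\qquad \mu=\mu_0\rho^2, \tag{6}$$
for all these $f,g,j$, once $\ell$ is large.

Fix such a plant and an integer $d\ge1$ with $r^d<\mu$. Write the words of $\mathcal G_{(2d+2)\ell}$ as $a\,h\,z\,a'$, where $a,a'$ have length $d\ell$ and $h,z$ have length $\ell$. Fix $a,a'$. The pairs $(h,z)$ that occur are the edges of a bipartite graph on two copies of $\mathcal G_\ell$.

Let $y^0$ be the exterior of $hz$ that consists of $a$ on the left, $a'$ on the right, and zeros elsewhere. Put $E_0(hz)=E(hz\mid y^0)$. Each edge maximizes $E(\cdot\mid y)$ for some $y$ that agrees with $y^0$ on $d\ell$ positions at each side. Every edge is therefore within $c\,r^{d\ell}$ of the maximum of $E_0$.

If the graph contained a four-cycle with vertices $h\ne h'$ and $z\ne z'$, then
$$|E_0(hz)-E_0(h'z)-E_0(hz')+E_0(h'z')|\le c\,r^{d\ell}.$$
The left side equals $8|I_j(f,g)|$. Here $f$ is the backward pattern of $h,h'$ at their last difference, $g$ is the forward pattern of $z,z'$ at their first difference, and $j<2\ell$ is the distance between those positions. For large $\ell$ this contradicts (6).

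A bipartite graph with $p$ vertices on each side and no four-cycle has at most $2p^{3/2}$ edges [16]. There are at most $|\mathcal G_\ell|^{2d}$ choices of $a,a'$, so
$$|\mathcal G_{(2d+2)\ell}|\le2|\mathcal G_\ell|^{2d+3/2}.$$
Letting $\ell\to\infty$ gives $(2d+2)\chi\le(2d+\tfrac32)\chi$. Hence $\chi=0$. ■

*Property 5:* Let $\theta$ be interior to $\Theta_\nu$ and let $\ell\ge1$. There is $c$ such that the following holds for every plant $\theta'$ within $1/c$ of $\theta$ and all $N,P,q$. One can declare at most $c\kappa$ intervals of length $\ell$ *exceptional*, so that on every other interval of length $\ell$ in $[1,k]$ the segment of every word of $\mathcal C_k$ belongs to $\mathcal G_\ell(\theta)$.

*Proof:* In this proof $E$ refers to $\theta$, while $F$ and $\mathcal C_k$ refer to $\theta'$. For $h\notin\mathcal G_\ell(\theta)$, the function
$$y\mapsto\max_{h'}E(h'\mid y)-E(h\mid y)$$
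is positive and continuous on the space of exteriors, which is compact in the product topology. These finitely many functions therefore have a common lower bound $\gamma>0$.

Append a witness to a candidate, and let $I\subseteq[1,k]$ be an interval of length $\ell$. By Property 1, the segment on $I$ maximizes $F$ when all other entries are held fixed. Pad those entries with zeros to form an exterior $y$. By (3), as a function of the letters on $I$ and up to an additive constant, $F$ differs from $E(\cdot\mid y)$ by at most
$$\sum_{t\in I}\|q_t\|_1+c(1+\|P\|)r^{N-\max I}+c\sum_{j\in\mathbb Z}\|T_j(\theta')-T_j(\theta)\| .$$
If all three terms are below $\gamma/6$, the segment belongs to $\mathcal G_\ell(\theta)$.

The third term is below $\gamma/6$ near $\theta$, by continuity and uniform exponential decay. The squares of the first term, summed over all $I$, total at most $m\ell^2\|q\|^2$. The second term, summed over all $I$, totals at most $c(1+\|P\|)$. Hence the first or second term reaches $\gamma/6$ on at most $c\kappa$ intervals. ■

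### D. Separation for almost every plant

For $\mathcal G\subseteq\mathcal B_\ell$ and an integer $b\ge0$, let $\mathcal W(\mathcal G,b)$ be the set of words, of any length, in which at most $b$ intervals of length $\ell$ carry a segment outside $\mathcal G$. This set is closed under taking segments. Put
$$\Lambda=2^{m\ell},\qquad \eta=\ell^{-1}\log(1+|\mathcal G|).$$

To count its words of length $L$, cut a word into $\lfloor L/\ell\rfloor$ blocks and a remainder. Record each block either as an element of $\mathcal G$ or as a defect. The defects and the remainder have at most $\Lambda$ possibilities each. Thus
$$|\mathcal W(\mathcal G,b)\cap\mathcal B_L|\le\Lambda^{b+1}e^{\eta L}. \tag{7}$$

With $\alpha$ from Property 2, define $\eta_0=\frac{\alpha}{10}\log(1/r)$ and $\tau=4/\alpha$.

*Property 6:* Almost every $\theta\in\Theta_\nu$ has the following property. For every $\ell$ and every $\mathcal G\subseteq\mathcal B_\ell$ with $\eta\le\eta_0$, there is $\delta\in(0,1)$ such that
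$$\sigma_j(\mathcal W(\mathcal G,b))\ge\delta^{b+1}j^{-\tau}\qquad\text{for all }j\ge1,\ b\ge0 .$$

*Proof:* There are countably many sets $\mathcal G$, so it suffices to treat one. Given $0<\epsilon<1$, let $L$ be the least integer with $r^L\le\epsilon$.

The first $L$ terms of a backward or forward pattern are determined by two words of $\mathcal W(\mathcal G,b)$ of a common length at most $L$. By (7) and the choice of $\eta_0$, the number of pairs of patterns truncated after $L$ terms is at most
$$L^2\Lambda^{4(b+1)}e^{4\eta L}\le c\Lambda^{4(b+1)}r^{-\alpha L/2}\le c\Lambda^{4(b+1)}\epsilon^{-\alpha/2}.$$
If $\sigma_j(\mathcal W(\mathcal G,b))<\epsilon$, then by (4) one of the truncated pairs satisfies $|I_j|\le c\epsilon\rho^j$. Property 2 gives
$$\operatorname{meas}\{\theta\in\Theta_\nu:\sigma_j(\mathcal W(\mathcal G,b))<\epsilon\}\le c\Lambda^{4(b+1)}\epsilon^{\alpha/2}.$$
Substitute $\epsilon=\delta^{b+1}j^{-\tau}$ and sum over $j$ and $b$. The plants for which a given $\delta$ fails have measure at most
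$$c\sum_{j\ge1}j^{-2}\sum_{b\ge0}\big(\Lambda^4\delta^{\alpha/2}\big)^{b+1},$$
which tends to zero with $\delta$. ■

One null set serves for all $\mathcal G$. Property 6 can therefore be applied to $\mathcal G_\ell(\theta)$, although this dictionary depends on the plant.

### E. Proof of Theorem 1

Take a plant $\theta$ whose matrix $A$ has distinct nonzero eigenvalues and which lies outside the null sets of Properties 4 and 6 for all $\nu$. Choose $\nu$ so that $\theta$ is interior to $\Theta_\nu$.

Near $\theta$, the eigenvalues $\lambda_i$ and spectral projectors $\Pi_i$ of $A$ are smooth. Writing $f(\lambda)=\sum_tf_t\lambda^t$, we have
$$\rho^{-j}I_j(f,g)=\sum_{i=1}^n(\lambda_i/\rho)^j\,\psi_i(f,g),\qquad \psi_i(f,g)=g(\lambda_i)^TD^TS\Pi_iDf(\lambda_i). \tag{8}$$
The functions $\psi_i$ are bounded and Lipschitz near $\theta$, uniformly in $f,g$. The ratios $\lambda_i/\rho$ are Lipschitz and have modulus at most one. Passing from $\theta$ to a nearby $\theta'$ therefore changes (8) by at most $cj\|\theta'-\theta\|$.

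*Part (a).* By Property 4, choose $\ell$ so that $\mathcal G=\mathcal G_\ell(\theta)$ satisfies
$$\eta\le\eta_0,\qquad \frac{4\eta\tau}{\log(1/r)}\le\varepsilon .$$
By Property 5, the candidates of every nearby plant belong to $\mathcal W(\mathcal G,b)$ with $b=\lfloor c\kappa\rfloor$. Take $\delta$ from Property 6 and set $\sigma=\frac12\delta^{b+1}N^{-\tau}$.

At $\theta$, the separation of $\mathcal W(\mathcal G,b)$ is at least $2\sigma$ for all $j\le N$. It remains at least $\sigma$ at $\theta'$ whenever $cN\|\theta'-\theta\|\le\sigma$. This covers the ball in the statement if its constant is large enough.

Let $L$ be the least positive integer with $c_1\kappa r^L<\sigma$. Then $r^{-L}\le c\kappa/\sigma$. By (7), Property 3 applies to $\mathcal A=\mathcal C_k$ with
$$W=\Lambda^{b+1}\big(r^{-L}\big)^{\eta/\log(1/r)}\le c^{\kappa}N^{\varepsilon/4}.$$
This proves (a).

*Part (b).* Fix one dictionary $\mathcal G=\mathcal G_\ell(\theta)$ with $\eta\le\eta_0$, and let $\lambda_1$ be the dominant real eigenvalue. Near $\theta$, the ratio $\lambda_1/\rho$ is constant and the other ratios have moduli bounded away from one. The Lipschitz constant of (8) is therefore independent of $j$.

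Moreover, at $\theta$ the separation $\sigma_j(\mathcal W(\mathcal G,0))$ converges exponentially fast to $\inf_{f,g}|\psi_1(f,g)|$. Since it is at least $\delta j^{-\tau}$, the limit is positive. Hence there is $\sigma>0$ such that
$$\sigma_j(\mathcal W(\mathcal G,0))\ge2\sigma\qquad(j\ge1)$$
for all plants in a fixed neighborhood of $\theta$.

Choose a constant $L_0$ for which the bound in (4) is at most $\sigma\rho^j$. Let $Z$ be the set of positions within $L_0$ of an exceptional interval of Property 5. Then $|Z|\le c\kappa$. Divide $\mathcal C_k$ into at most $2^{m|Z|}$ classes according to the letters on $Z$.

Two words of one class $\mathcal A$ can differ only outside $Z$. Every backward or forward pattern of $\mathcal A$ thus agrees for $L_0$ terms with a pattern of the same kind of $\mathcal W(\mathcal G,0)$. By (4), $\sigma_j(\mathcal A)\ge\sigma$ for all $j$.

Apply Property 3 to each class, with the least $L\ge1$ such that $c_1\kappa r^L<\sigma$ and with $W=2^{mL}\le c^\kappa$. Summing over the classes proves (b). ■

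*Remark 1:* The bound in (a), at the plant itself, also holds for almost every $(A_0,Q_0,D)$ with $(A_0,B)$ stabilizable and state weight $Q_0\succ0$, when $K$ is the corresponding LQR gain. Indeed, $M$ depends only on $(A,Q,D)$ and $P$. Theorem 1 with $K=0$ and square $C$ shows that the bound fails only on a null set of triples $(A,Q,D)$ with $Q\succ0$. For the LQR gain,
$$K=-R^{-1}B^TSA,\qquad A_0=A-BK,\qquad Q_0=Q-K^TRK .$$
These formulas define a smooth map between spaces of equal dimension, and such a map sends null sets to null sets.

## V. EXAMPLE

For some plants the separation can be checked directly, and no restriction on $q$ is needed. Let $m=1$. Suppose that $A$ has a dominant real eigenvalue $\lambda$ with $0<|\lambda|<1/2$, and that $T_j/\lambda^j$ tends to a limit $t_\infty\ne0$. Every pattern satisfies
$$|f(\lambda)|\ge1-\frac{|\lambda|}{1-|\lambda|}>0 .$$
Also, $I_j(f,g)/\lambda^j\to t_\infty f(\lambda)g(\lambda)$ uniformly in $f,g$. For large $j$, the separation of the set of all words is thus bounded away from zero. Property 3 gives
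$$|\mathcal C_k|\le1+2\cdot16^Lk\qquad\text{for every }q,$$
with $L$ depending only on the plant and on $P$.

One instance is
$$A=\begin{bmatrix}2/5&0\\0&-1/5\end{bmatrix},\quad D=\begin{bmatrix}1\\3\end{bmatrix},\quad C=I,\quad K=0,\quad P=S .$$
Here $M_{ti}=T_{t-i}$, with
$$T_j=\tfrac{25}{21}\left(\tfrac25\right)^j+\tfrac{75}{8}\left(-\tfrac15\right)^j\qquad(j\ge0).$$
The matrix $M$ is positive definite and has no zero entries. Furthermore,
$$T_1=-\tfrac{235}{168},\qquad T_2=\tfrac{95}{168},\qquad T_3=\tfrac1{840}.$$
For $N\ge4$ the product $M_{12}M_{24}M_{14}$ is negative, so no change of signs of the variables makes the off-diagonal entries nonnegative. This plant lies outside the band, fixed-rank and sign-structured classes mentioned in Section I.

## VI. COMPUTATIONAL EFFICIENCY

An instance of (1) is called *$\omega$-bounded* if $\|P\|\le\omega$, $\|x\|\le\omega$, and $\mathcal V$ contains a sequence with $\|v\|_1\le\omega$. This is the bounded effort assumption of the title. It concerns one feasible sequence and adds no constraint to (1).

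Without constraints, one can take $v=0$. With constraints, it suffices that a bounded correction of fixed length, followed by zeros, is feasible. This is the usual situation when a fixed number of steps brings the state robustly into an admissible robust invariant set [19].

In the next theorem $B,K,R$ are rational, and $\Sigma$ is the bit length of the data, including the inequalities that define $\mathcal V$.

*Theorem 2:* There is an absolute constant $d_*$ with the following property. For almost every plant $\theta$ and every $\omega$, there is $c$ such that every rational $\omega$-bounded instance of (1) whose plant satisfies
$$\|\theta'-\theta\|\le\frac1{cN^c}$$
can be solved in at most $c(N+\Sigma)^{d_*}$ bit operations. The minimizer and the optimal value are obtained exactly. If $\theta$ has a dominant real eigenvalue, the radius $1/(cN^c)$ can be replaced by a positive number independent of $N$ and $\omega$.

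*Proof:* We first show that only bounded linear terms are needed. Let $\phi(q)$ be the value of (2). Since $w$ and $-w$ have the same quadratic term,
$$\phi(0)\le\phi(q)\le\phi(0)+\|q\|_1. \tag{9}$$
Compute by linear programming a sequence $\bar v\in\mathcal V$ of least $1$-norm, and put
$$\bar J=J(x,\bar v,0)+\|q(x,\bar v)\|_1 .$$
By stability, the nominal states and inputs generated by $x,\bar v$ have $1$-norm at most $c$. The vector $q(x,\bar v)$ is obtained from them through an exponentially decaying kernel. Hence $\bar J\le c$, uniformly in $N$ and in $\theta'$ near $\theta$. By (9), the minimizer $v^*$ satisfies
$$J(x,v^*,0)\le V(v^*)-\phi(0)\le V(\bar v)-\phi(0)\le\bar J .$$

The cost has the form $\|z+Yw\|^2$, where $\|z\|^2=J(x,v,0)$, $M=Y^TY$ and $q=2Y^Tz$. Therefore
$$\|q(x,v)\|^2\le4\|M\|\,J(x,v,0),$$
and $\|M\|\le c$ by (3). It follows that $\kappa\le c$ at every $v$ with $J(x,v,0)\le\bar J+1$.

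At these points Theorem 1, with $\varepsilon=1$, gives $|\mathcal C_k|\le cN^2$. Algorithm 1 then solves at most $cN^3$ linear programs of polynomial size. It returns $V(v)$ and a maximizer $w$, and $\nabla_vJ(x,v,w)$ is a subgradient of $V$.

The remaining steps are standard [14], [17]. The convex set
$$\mathcal K=\{(v,t):v\in\mathcal V,\ J(x,v,0)\le\bar J+1,\ V(v)\le t\le V(\bar v)+1\}$$
contains $(v^*,V(v^*))$. It has a polynomial separation oracle, which checks the first two conditions and calls Algorithm 1 only if both hold. Restrict $v$ to the affine hull of $\mathcal V$, computed by linear programming. There $\mathcal K$ contains a ball and is contained in a ball, both with radii of polynomial bit length. The ellipsoid method therefore finds a feasible $v$ with $V(v)-V(v^*)\le2^{-s}$ in time polynomial in $N$, $\Sigma$ and $s$.

The map from $v$ to the nominal input is invertible and $R\succ0$. The Hessian of $J(x,\cdot,0)$ is thus a positive definite rational matrix of polynomial size. Strong convexity turns the bound on the cost into a bound on $\|v-v^*\|$, with a polynomial loss in the number of bits.

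Finally, $v^*$ solves the convex quadratic program
$$\min\{J(x,v,0)+t:\ v\in\mathcal V,\ t\ge w^TMw+q(x,v)^Tw\ \text{ for all }w\in\mathcal B_N\}.$$
Each constraint has polynomial size. The optimality conditions for a maximal independent set of active constraints show that $v^*$ is rational and of polynomial bit length. For a polynomially large $s$, continued fractions recover $v^*$ from $v$. One more call to Algorithm 1 gives the optimal value.

The last assertion follows by using part (b) of Theorem 1. ■

In general, Theorem 2 applies to any rational description of the plant that is accurate to a sufficiently large multiple of $1+\log N$ bits. For a dominant real pole, the accuracy need not grow with $N$. The neighborhoods then form an open set of full measure among such plants, and every rational plant in that set has a polynomial bound for all horizons.

## VII. CONCLUSIONS

For almost every stable plant, the inner maximization of min-max MPC with a linear term of bounded norm requires only a nearly linear number of candidates. For regulation with bounded state and effort, this yields an exact polynomial algorithm for the original constrained problem, on rational data close enough to the plant. The cost is not modified and dead-beat feedback is not needed.

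The results are asymptotic. The constants have not been estimated, and the bound grows exponentially with $\|q\|^2$, so no practical advantage over [1] at short horizons is claimed. Two questions remain open here. One is tracking of arbitrary persistent references, outside the class of Section V. The other is whether the radius in Theorem 2 can be made independent of $N$ when the poles of largest modulus are a complex pair.

## APPENDIX

The proof of Property 2 uses two classical estimates. The first is a special case of the sublevel inequality for polynomials [10], applied to real and imaginary parts.

*Property 7:* Let $\pi$ be a polynomial of degree at most two in real variables, with complex coefficients, one of which has modulus at least $a>0$. Within a fixed ball, the set where $|\pi|\le\delta a$ has measure at most $c\,\delta^{1/2}$. The constant depends only on the ball and on the number of variables.

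*Property 8:* Given $r<1$, there are $d_0$ and $c$ with the following property. For every power series $\varphi$ with coefficients in $\{-1,0,1\}$ and $\varphi(0)\ne0$, there are points $z_1,\dots,z_d$, with $d\le d_0$, such that
$$|\varphi(z)|\ge c^{-1}\prod_{i=1}^d|z-z_i|\qquad\text{for }|z|\le r .$$

*Proof:* Fix $r<r_1<r_2<1$. On $|z|\le r_2$ we have $|\varphi|\le1/(1-r_2)$, and $|\varphi(0)|=1$. Jensen's formula bounds the number of zeros $z_i$ in $|z|\le r_1$, counted with multiplicity, by a constant $d_0\ge1$.

The quotient $\tilde\varphi=\varphi/\prod_i(z-z_i)$ satisfies $|\tilde\varphi(0)|\ge1$. By the maximum principle, it is bounded on $|z|\le r_2$ by
$$c_0=(1-r_2)^{-1}(r_2-r_1)^{-d_0}.$$
Thus $\log(c_0/|\tilde\varphi|)$ is nonnegative and harmonic on $|z|<r_1$, and is at most $\log c_0$ at the origin. Harnack's inequality bounds it on $|z|\le r$. ■

*Proof of Property 2:* Since $\Theta_\nu$ is bounded, it suffices to consider small $\epsilon$. Put $\delta=\epsilon^{1/5}$. Small sets of matrices $A$, $D$ and $C$ are excluded in turn.

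*Exclusion of $A$.* Choose a component of the vector series $f(z)$ with nonzero constant term. By Property 8, if this component has modulus at most $\delta$ at a point of $|z|\le r$, then that point is within $c\,\delta^{1/d_0}$ of one of at most $d_0$ fixed points.

Along a line $A+tI$, $t\in\mathbb R$, every eigenvalue is translated by $t$. The values of $t$ for which some eigenvalue is that close to one of the fixed points therefore have measure at most $c\,\delta^{1/d_0}$. The same holds for $g$. By Fubini's theorem, after excluding a set of matrices $A$ of measure at most $c\,\delta^{1/d_0}$, we have
$$\|f(\lambda)\|_\infty>\delta,\qquad\|g(\lambda)\|_\infty>\delta$$
for every eigenvalue $\lambda$ of $A$.

*Exclusion of $D$.* Fix a remaining $A$. Choose an eigenvalue with $|\lambda|=\rho$ and a unit vector $\xi\in\mathbb C^n$ with $\xi^TA=\lambda\xi^T$. The quantities
$$\hat f=\xi^TDf(\lambda),\qquad\hat g=\xi^TDg(\lambda)$$
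are linear in $D$, and each has a coefficient of modulus at least $\delta/\sqrt n$. By Property 7, both have modulus greater than $\delta^2$ outside a set of matrices $D$ of measure at most $c\,\delta^{1/2}$.

*Exclusion of $C$.* Fix a remaining $D$. The interaction $I_j(f,g)$ is a polynomial of degree at most two in $C$. Its quadratic part is obtained by replacing $Q$ with $C^TC$. Evaluate this part at the complex matrix whose first row is $\xi^T$ and whose other rows vanish. Then $C^TC=\xi\xi^T$ and $S$ becomes $\xi\xi^T/(1-\lambda^2)$, so the value is
$$\frac{\lambda^j\hat f\hat g}{1-\lambda^2}.$$
Its modulus is at least $\rho^j\delta^4/2$. Hence the polynomial has a coefficient of modulus at least $\rho^j\delta^4/c$. By Property 7,
$$|I_j(f,g)|>\delta^5\rho^j=\epsilon\rho^j$$
outside a set of matrices $C$ of measure at most $c\,\delta^{1/2}$.

None of these constants depends on $f$, $g$ or $j$. By Fubini's theorem, the set in Property 2 has measure at most $c(\delta^{1/d_0}+\delta^{1/2})$. The property follows with $\alpha=\frac15\min\{1/d_0,\,1/2\}$. ■
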